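# How Well Can Redundant Requests Be Scheduled Online? Tight Bounds, up to Constants, for Replication with Increasing Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request that any one of $n$ identical servers can serve may be sent to several of them, and the extra copies removed when one finishes. If service times have an increasing hazard rate, or if removal takes time, this tends to help under light load and to hurt under heavy load. The number of copies must then follow a load that is not known in advance.

We determine, up to an absolute constant factor, how well this can be done. We assume a central buffer, i.i.d. service times from a known continuous distribution with nondecreasing hazard rate, and a fixed removal time $c$ no larger than the mean service time. Arrivals are arbitrary, and the benchmark is the least expected average latency of a policy that knows all arrival times beforehand. For $c=0$, we give an online policy that is within an absolute constant factor of this benchmark, with no extra servers, extra speed or preemption. For $c>0$, the best factor achievable online is, up to absolute constants, an explicit quantity $\Gamma\le 1+\ln n$. For memoryless service with unit mean, it is $\Theta(\log(2+nc))$.

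## I. Introduction

Many storage and computing systems send a request to several servers and keep the first answer [2], [3]. The extra copies shorten the service of that request, but they occupy servers that later requests may need.

Shah, Lee and Ramchandran [1] studied this tradeoff for arbitrary arrival sequences. They showed that sending every request to all servers is optimal when service is memoryless and removal is free. For requests that need only one server, they showed that at 100% utilization no redundancy is optimal if service is *light-everywhere* (new better than used), or if it is memoryless and removal takes time. In these last two cases, their simulations show the best amount of redundancy changing with the load. Among their open problems is to find good policies when the number of copies may be chosen adaptively.

This paper treats that problem at all loads, for requests that need one server. We consider continuous service distributions with a nondecreasing hazard rate (IHR). This subclass of the light-everywhere distributions contains the exponential, shifted exponential, uniform and Erlang distributions.

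We measure an online policy by its *competitive ratio*. This is the worst case, over arrival sequences, of its expected average latency divided by that of the best policy that knows the sequence. A bounded ratio is a demanding requirement. Under light load, redundancy can reduce latency by a factor of $n$, so the policy must use it heavily. Under sustained heavy load, an arbitrarily small loss of throughput can build an arbitrarily long queue.

Table I summarizes the results. When removal is free, knowing the future is worth only a constant factor. When it is not, knowing the future can be worth a logarithmic factor. We determine this factor, up to constants, for every distribution in the class and every removal time up to the mean service time. The constants in the upper bounds are large, and we have not optimized them.

| Service time $X$ (continuous, IHR) | Removal time ($c\le EX$) | Best competitive ratio | Result |
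|---|---|---|---|
| any | $0$ | $\Theta(1)$ | Theorem 1 |
| any | any | $\Theta(\Gamma)$, with $\Gamma\le1+\ln n$ | Theorems 2, 3 |
| exponential, mean 1 | any | $\Theta(\log(2+nc))$ | Proposition 4 |
| exponential, mean 1, shifted by $s$ | any | $\Theta\big(\log(2+\frac{c}{s+1/n})\big)$ | Proposition 4 |
| $\Pr(X\le a)\sim\gamma a^\alpha$ as $a\to0$ | fixed, positive | $\Theta((\log n)^{1/\alpha})$ | Proposition 4 |

*Table I. Summary of results. The quantity $\Gamma$ is defined in (1). In the last row $n\to\infty$, and the constants depend on the distribution and on $c$. All other constants are absolute.*

Section II reviews earlier work and Section III gives the model. Section IV describes the policies and states the results, and Section V lists open problems. Appendix A collects properties of IHR distributions. Appendix B proves the theorems.

## II. Related Literature

For new-worse-than-used service and free removal, Koole and Righter [4] showed that full replication is optimal. Joshi, Soljanin and Wornell [5] analysed fixed request-degrees under Poisson arrivals. For IHR service, they found that the best degree depends on the load. Optimal adaptive policies are known in special cases. Borst et al. [6] treat geometric service in discrete time. Lee, Pedarsani and Ramchandran [7] treat two memoryless servers with Poisson arrivals and cancellation overheads. The survey [8] covers stability under random placement of copies.

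The closest result is due to Sun, Koksal and Shroff [9]. They allow arbitrary arrivals, new-better-than-used service, heterogeneous servers and requests with several tasks, and they also compare with policies that know future arrivals. For this class of service times their guarantee is additive, with a gap of the order of the mean service time $EX$ in our setting. That gap is as large as the whole benefit of redundancy: the optimal latency can be $EX/n$, and a policy with no redundancy meets the guarantee. We know of no earlier multiplicative guarantee for this model that is uniform in the distribution and in the number of servers, and of no earlier lower bound for online policies that grows with $n$.

Competitive analysis has been applied to jobs with speedup curves [10], and to redundancy modelled by such curves [11]. Those guarantees rely on preemption and on giving the online policy faster servers. Berg, Dorsman and Harchol-Balter [12] showed that equal sharing is optimal for exponential job sizes with a common concave speedup. In these models, work already done is kept when servers are reassigned. Here a new copy starts from scratch.

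We borrow two ideas. Our treatment of very long queues (Lemma 10) adapts the sample-path comparisons of [1], [9]. Rationing a resource across scales, with a lower bound from nested inputs, is a standard device in online algorithms; see, for example, [13].

## III. System Model

We use the centralized model of [1] with $k=1$, and allow the number of copies to be adaptive. A request is called a *batch*, and its copies are called *jobs*. The system has $n$ servers and starts empty. A finite number $J$ of batches arrive at arbitrary fixed times. Simultaneous arrivals are handled one at a time.

A server is *free*, *running* a job, or *recovering*. A policy may start a job of any present batch at any free server. Each job has an independent service time distributed as $X$, which the policy does not know in advance.

When a job finishes, its batch departs and its server becomes free. The other jobs of the batch are removed, and each of their servers recovers for a fixed time $c$. A policy may also remove a job on its own initiative, at the same cost and with the loss of the work done. Our policies never do so, but the policies they are compared with may.

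The *age* of a job is the time since it started. The *degree* of a batch is its number of running jobs. A batch *holds* a server while that server runs one of its jobs or recovers from removing one.

Policies may be randomized, and they start finitely many jobs in any bounded time. An *online* policy knows $n$, $c$, the distribution of $X$ and the past. An *offline* policy also knows all arrival times. Write $\mathcal L$ for the expected sum of the latencies under a policy, and $\mathrm{OPT}$ for the infimum of $\mathcal L$ over offline policies. The competitive ratio is the supremum of $\mathcal L/\mathrm{OPT}$ over arrival sequences.

**Definition 1 (IHR distribution).** The distribution of $X$ is IHR if it is continuous and $\Pr(X>a)=e^{-H(a)}$, where $H(a)=\int_0^a h$ and $h$ is nondecreasing. We take $h=\infty$ beyond the support. For $y>0$, let $\tau(y)$ be the solution of $H(\tau(y))=y$.

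**Throughout the paper, $X$ is IHR and $0\le c\le EX$.**

Our policies are built on the following rule. A *ladder* is a decreasing sequence of integers $\rho_0>\rho_1>\dots$, called *rungs*, that ends at $1$. The *target* of a batch of degree less than $\rho_0$ is the smallest rung above its degree.

> **Algorithm 1: Ladder scheduling.** While some server is free and some batch has degree less than $\rho_0$:
> 1. Consider the batches with the smallest target.
> 2. If their degree is zero, choose the oldest. Otherwise choose the youngest among those of largest degree.
> 3. Start a job of the chosen batch at a free server.

By step 2, at most one batch has a degree strictly between any two consecutive rungs.

**Example 1.** Let $n=6$ and $c=0$, with rungs $4$ and $1$. Batch $A$ arrives and takes four servers, and batch $B$ takes the other two. Batches $C$, $D$ and $E$ then arrive and wait. Suppose $A$ departs. Then $C$, $D$ and $E$ receive one server each, and $B$ receives the fourth. If $B$ departs next, all three of its servers go to $E$. The older batches $C$ and $D$ keep one job each, so their jobs can reach ages at which the hazard rate is high.

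## IV. Analytical Results

We first choose the ladder. For $d>0$, define
$$b(d)=\sup\{a: a\,h(a)\le d\},\qquad \beta(d)=\frac d{b(d)},\qquad w(d)=\int_0^\infty(\beta(d)-h(a))^+da+c\,\beta(d).$$
Think of $\beta(d)$ as a reference service rate, which a job reaches at age $b(d)$. Then $w(d)$ bounds the service lost against this rate by starting and removing one job.

Let $h_1=(h-\beta(1/8))^+$. For $d\le1/8$, put
$$\sigma_1(d)=\frac{w(d)}{d\,b(d)},\qquad \sigma_2(d)=\max_{d\le v\le1/8}\frac{\beta(v)-\beta(d)}{v},\qquad \sigma_3=\frac1{EX}\int_0^\infty h_1(a)\Pr(X>a)\,da,$$
and let $\sigma(d)$ be the largest of the three. They measure three ways of turning a longer queue into higher throughput: starting fewer jobs, letting some jobs grow older, and letting some jobs run alone.

**Definition 2 (the ladder).** Fix $\varepsilon=1/600$. Let $\rho_0$ be the largest $r\in\{1,\dots,n\}$ with $b(\varepsilon/r)\ge c$, or $1$ if there is none. Given a rung $\rho>1$, put $d=\varepsilon/\rho$. The next rung $\rho'$ is given by the first case that applies.

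1. If $\sigma(d)=\sigma_1(d)$, then $\rho'=\lfloor\rho/2\rfloor$.
2. If $\sigma(d)=\sigma_2(d)$, with maximizer $v$, then $\rho'=\min\{\lfloor\rho/2\rfloor,\lfloor1/(8v)\rfloor\}$.
3. If $\sigma(d)=\sigma_3$, then $\rho'=1$.

**Theorem 1 (IHR service, $c\le EX$, any load).** *There is an absolute constant $C$ such that, on every arrival sequence, Algorithm 1 with this ladder satisfies*
$$\mathcal L\le C\,(\mathrm{OPT}+cJ).$$
*In particular, its competitive ratio is at most $C$ when removal is free.*

Once the ladder is computed, the policy needs only the degrees and the arrival order of the batches present. It uses no clock and no estimate of the load.

Theorem 1 gives a constant factor whenever the optimal average latency is at least $c$. Latencies far below $c$ raise a new difficulty. The servers given to a batch are then lost for much longer than the batch stays, so they must be rationed. Define
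$$S(R)=\sum_{i\ge1:\ R\tau(i/n)\le c}\frac1{H(R\,\tau(i/n))},\qquad \Gamma=\inf\{R\ge1:S(R)\le n\}.\tag{1}$$
If $i$ batches share $n$ servers, their latency is about $\tau(i/n)$. The $i$th term of $S(R)$ is roughly the number of servers that one batch needs to come within a factor $R$ of that latency.

Let $K\ge12$ be a constant and put $R=2K\Gamma$. Let $q$ be the number of terms in $S(R)$, and put $r_i=\lceil1/H(R\tau(i/n))\rceil$ for $i\le q$. If $c>0$, divide time into *windows* $[jc,(j+1)c)$. The $i$th arrival in a window has *rank* $i$.

> **Algorithm 2: Ladder scheduling with express batches.** An arrival of rank $i$ is *express* if
> - (E1) $i\le q$,
> - (E2) at most two express batches of rank $i$ hold servers, and
> - (E3) the batches that are not express hold at most $n/2$ servers.
>
> An express batch starts $r_i$ jobs at once. Every other batch is *ordinary* and is scheduled by Algorithm 1. If $c=0$, all batches are ordinary.

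Appendix B shows that an express batch always finds enough free servers.

**Theorem 2 (IHR service, $c\le EX$, upper bound).** *There are absolute constants $K$ and $C$ such that Algorithm 2 has competitive ratio at most $C\,\Gamma$.*

**Theorem 3 (IHR service, $c\le EX$, lower bound).** *Every online policy has competitive ratio at least $\Gamma/128$.*

The two bounds match, up to an absolute constant, for each distribution, each $n$ and each $c$. The next result evaluates them.

**Proposition 4.**

*(a) We have $\Gamma\le1+\ln\max\{1,nH(c)\}\le1+\ln n$.*

*(b) If $X$ is a constant $s\ge0$ plus an exponential variable of mean 1, then $\Gamma=\Theta\big(\log(2+\frac c{s+1/n})\big)$, with absolute constants.*

*(c) Fix $c>0$ and an IHR distribution with $\Pr(X\le a)\sim\gamma a^\alpha$ as $a\to0$, where $\gamma>0$. Then $\Gamma=\Theta((\log n)^{1/\alpha})$ as $n\to\infty$.*

For memoryless service and free removal, one online policy is optimal for all arrival sequences [1]. With any fixed removal time in $(0,EX]$, however small, every online policy loses a factor of order $\log n$ on some sequence.

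## V. Conclusions and Open Problems

For replication with IHR service and a fixed removal time $c\le EX$, we have found the best competitive ratio up to an absolute constant, together with a policy that attains it. The following questions remain.

- What is the best constant when removal is free?
- Do the results extend to all light-everywhere distributions? Our proofs use the monotonicity of the hazard rate throughout.
- What can be achieved without knowing the service distribution?
- What happens with $k>1$, with distributed buffers, or with random removal times?

## Appendix A. IHR Distributions and the Ladder

We state two propositions, prove them, and then prove Proposition 4.

**Proposition 5.** *Let $a,a'\ge0$, $y,d>0$ and $s\ge1$.*

*(a) $H(a+a')\ge H(a)+H(a')$, $H(sa)\ge sH(a)$ and $\tau(sy)\le s\tau(y)$.*

*(b) If $r$ jobs of any ages are left running, the expected time until one finishes is at most $\tau(1/r)$. In particular, $c\le EX\le\tau(1)$ and $H(c)\le1$.*

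*(c) We have $h\le\beta(d)$ on $[0,b(d))$ and $h\ge\beta(d)$ on $(b(d),\infty)$. If $ah(a)=d$, then $h(a)=\beta(d)$.*

*(d) The functions $b$, $\beta$ and $w$ are nondecreasing, and $b$ and $\beta$ are continuous. Moreover, $b(sd)\le s\,b(d)$ and $\tau(d)/2\le b(d)\le\tau(d)$.*

**Proposition 6.**

*(a) $\rho_0H(c)\le1$ and $\tau(1/\rho_0)\le\max\{\tau(1/n),4c/\varepsilon\}$.*

*(b) In case 2 of Definition 2, $\varepsilon/3\le\rho'v\le1/8$.*

*(c) For consecutive rungs $\rho>\rho'$, we have $\sigma(\varepsilon/\rho')\ge\sigma(\varepsilon/\rho)/18$.*

**Proof of Proposition 5.** Part (a) holds because $H$ is convex and $H(0)=0$.

For (b), a residual service time is stochastically smaller than a fresh one. The minimum of $r$ fresh service times is distributed as $\tau(\mathcal E/r)$, where $\mathcal E$ is exponential with mean 1. Since $\tau$ is concave, Jensen's inequality gives the bound.

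For (c), we have $h(a)\le d/a$ below $b(d)$ and $h(a)>d/a$ above it. Let $a$ tend to $b(d)$ and use the monotonicity of $h$. The last claim holds because $ah(a)$ is strictly increasing wherever it is positive and finite.

For (d), $b$ is clearly nondecreasing. Let $d<d'$. If $b(d)<b(d')$, then $\beta(d)\le\beta(d')$ by (c). If $b(d)=b(d')$, the same follows from the definition. So $\beta$ and $w$ are nondecreasing. The identity $b(d)\beta(d)=d$ now gives continuity and $b(sd)\le s\,b(d)$. Finally, (c) gives $H(b(d))\le d\le H(2b(d))$. ∎

**Proof of Proposition 6.** (a) If $b(\varepsilon/\rho_0)\ge c$, then $H(c)\le\varepsilon/\rho_0$. Otherwise $\rho_0=1$ and $H(c)\le1$. If $\rho_0<n$, then $b(\varepsilon/(2\rho_0))<c$, and so
$$\tau(1/\rho_0)\le(2/\varepsilon)\,\tau(\varepsilon/(2\rho_0))\le4c/\varepsilon .$$

(b) Use $\lfloor\rho/2\rfloor\ge\rho/3$, $v\ge\varepsilon/\rho$ and $\lfloor1/(8v)\rfloor\ge1/(16v)$.

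(c) Unprimed quantities are evaluated at $d=\varepsilon/\rho$ and primed ones at $d'=\varepsilon/\rho'$. We may assume $\sigma>0$. If $\rho'=\lfloor\rho/2\rfloor$, then $d'b'\le9db$. This settles case 1, since $w'\ge w$. Case 3 is immediate, since $\sigma_3$ does not depend on $d$.

In case 2 we have $\beta(v)-\beta=\sigma v$. If $\beta'-\beta\le\sigma v/2$, then $\beta(v)-\beta'\ge\sigma v/2$. Hence $v>d'$ and $\sigma_2'\ge\sigma/2$.

Otherwise $\sigma v/2<\beta'-\beta\le\sigma d'$, so $d'>v/2$. This rules out $\rho'=\lfloor1/(8v)\rfloor$, which would give $d'\le16\varepsilon v$. Hence $\rho'=\lfloor\rho/2\rfloor$. Also $w'\ge b(\beta'-\beta)\ge\sigma db/2$, so $\sigma_1'\ge\sigma/18$. ∎

**Proof of Proposition 4.** (a) The $i$th term of $S(R)$ is at most $n/(Ri)$, and there are at most $nH(c)\le n$ terms.

(b) Here $\tau(y)=s+y$. For $R\ge2$, the value $H(R\tau(i/n))$ lies between $\frac R2(s+i/n)$ and $R(s+i/n)$. Put $x=c/(s+1/n)$. Comparing the sum with an integral gives
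$$\frac nR\ln^+(x/R)\le S(R)\le\frac{2n}R(1+\ln^+x).$$
The upper bound gives $\Gamma\le2+2\ln^+x$. The lower bound at $R=2\Gamma$ gives $\ln x\le R+\ln R\le4\Gamma$. Together with $\Gamma\ge1$, these prove the claim.

(c) We have $H(a)=\Theta(a^\alpha)$ on $(0,c]$. So the $i$th term of $S(R)$ is $\Theta(n/(R^\alpha i))$, and there are $\lfloor nH(c/R)\rfloor$ terms. For large $n$, it follows that $S(R)=\Theta(nR^{-\alpha}\ln n)$ uniformly in $1\le R\le2+2\ln n$. By (a), this range contains $\Gamma$ and $2\Gamma$. ∎

## Appendix B. Proofs

We first outline the upper bounds. We run our policy beside an arbitrary offline policy and track the difference $D$ between the numbers of batches in the two systems. The systems are coupled so that $D$ moves only at a rate equal to the difference of their service rates.

We cut time into epochs, in each of which $D$ doubles or halves. Unless the offline policy accumulates substantial latency during an epoch, doubling is unlikely and the epoch does not last long. The choice of rungs keeps the bounds at neighbouring scales comparable, so they can be summed without a logarithmic loss. Very short and very long queues are treated separately.

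We use two standard facts [14].

- A running job of age $a$ finishes with intensity $h(a)$. Hence expected numbers of finishes between stopping times, with predictable weights, equal expected integrals of hazard rates.
- A job's service time is independent of the decision to start it. Hence, among the jobs started for given batches in a given interval, the expected number with service time at most $\ell$ is at most $H(\ell)$ times the expected number started.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$ that does not depend on $K$.

### Preliminary bounds

**Lemma 7.** *(a) $\mathrm{OPT}\ge J\tau(1/n)/4$.*

*(b) If $c>0$ and the nonempty windows contain $\kappa_1,\kappa_2,\dots$ arrivals, then*
$$\mathrm{OPT}\ge\frac1{12}\sum_j\kappa_j\min\{c,\tau(\kappa_j/n)\}.$$

*Proof.* (a) By Proposition 5(a), the jobs of a batch accumulate hazard at most $nH(\ell)$ within time $\ell$ of its arrival. Take $\ell=\tau(1/(2n))\ge\tau(1/n)/2$. The latency then exceeds $\ell$ with probability at least $1/2$.

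(b) Consider a window with $\kappa$ arrivals. Put $y=\min\{\kappa/n,1\}/6$ and $\ell=\min\{c,\tau(y)\}$. During this window and the next, each server starts at most two jobs that are later removed. So at most $2n+\kappa$ jobs of these $\kappa$ batches start in that period.

If one of these batches has latency at most $\ell$, then one of its jobs started in that period has service time at most $\ell$. The expected number of such batches is therefore at most $y(2n+\kappa)\le\kappa/2$. Finally, $\ell\ge\frac16\min\{c,\tau(\kappa/n)\}$ because $c\le\tau(1)$. ∎

We next check that Algorithm 2 is well defined. The function $S$ is nonincreasing, and Proposition 5(a) gives $S(2K\Gamma)\le S(2\Gamma)/K\le n/K$. For $i\le q$, Proposition 6(a) gives $H(R\tau(i/n))\le1/\rho_0$. Therefore
$$r_i\ge\rho_0,\qquad \sum_{i\le q}r_i\le\frac{2n}K,\qquad \tau(1/r_i)\le R\,\tau(i/n).\tag{2}$$
By (E2), the express batches, including a newly admitted one, hold at most $6n/K\le n/2$ servers. By (E3), the servers needed are free.

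From now on, *our policy* means either algorithm. Under Algorithm 1 all batches are ordinary. Let $N(t)$ be the number of batches present, so that $\mathcal L=E\int N$. Let $J_o$ be the number of ordinary batches, and let $\mathcal L_x$ be the expected total latency of the express batches.

Fix an offline policy with finite cost $\mathcal L_*$, and mark its quantities with a star. Put
$$B=\mathcal L_*+c\,EJ_o+\mathcal L_x .$$
Our main task is to show that $\mathcal L\lesssim B$. By Proposition 6(a) and Lemma 7(a),
$$\tau(1/\rho_0)\,EJ_o\lesssim B.\tag{3}$$

Let $x_i(t)$ be the hazard rate of the job at server $i$, or $0$ if it runs no job. Let $\lambda=\sum_i x_i$. For a given $d\le1/8$, with $\beta=\beta(d)$, define the *excess* and the *deficit*
$$\Delta^+=\sum_i(x_i-\beta)^+,\qquad \Delta^-=\sum_i(\beta-x_i)^+ .$$
Then $\lambda=n\beta+\Delta^+-\Delta^-$. Finally, define
$$Z(t)=\sum\Big(a\,h(a)+\frac{h_1(a)}{\sigma_3}\Big),$$
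where the sum is over the ages $a$ of the jobs running in the offline system. If $\sigma_3=0$, then $h_1$ vanishes and we omit the second term.

**Lemma 8.** *We have $E\int Z\lesssim\mathcal L_*$. For every $d\le1/8$, we have $\Delta_*^+\le\sigma(d)Z$, and at most $Z/d$ offline jobs are older than $b(d)$.*

*Proof.* The expected integral of $\sum ah(a)$ is the expected sum of the ages at which jobs finish. This is at most $\mathcal L_*$.

For the second term, let $\bar a=\tau(1/8)$. The function $g=h_1/h$, taken to be $0$ where $h=0$, is nondecreasing, and $Eg(X)=\sigma_3EX$. Suppose $a\le\bar a$ and $h_1(a)>0$. Then $g(a)e^{-1/8}\le\sigma_3EX$ and $a\ge b(1/8)\ge EX/16$. Hence $h_1(a)/\sigma_3\lesssim ah(a)$.

A job that reaches age $\bar a$ afterwards contributes at most $e^{1/8}EX$, in expectation, to the integral of the second term. It has already contributed
$$\int_0^{\bar a}ah(a)\,da=\int_0^{1/8}\tau(y)\,dy\ge EX/128$$
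to the integral of the first. This proves the first claim.

For the second claim, we have
$$(h(a)-\beta(d))^+\le\sigma_2(d)\,ah(a)+h_1(a).$$
Indeed, the left side is zero if $ah(a)<d$. Otherwise, take $v=\min\{ah(a),1/8\}$ in the definition of $\sigma_2$ and use Proposition 5(c). The last claim holds because $ah(a)>d$ for $a>b(d)$. ∎

### Short and long queues

**Lemma 9.** *Let $W$ be the expected time during which our policy has no free server. Then*
$$nW/\rho_0\lesssim B\qquad\text{and}\qquad E\int\min\{N,10n/\rho_0\}\lesssim B.$$

*Proof.* By Proposition 5(a), every age $a$ satisfies $a\le\tau(1/\rho_0)(1+\rho_0H(a))$. An ordinary batch has at most $\rho_0$ jobs, and their accumulated hazards have expected sum $1$. So it uses expected server time at most $\rho_0(2\tau(1/\rho_0)+c)$, including recovery. When no server is free, the ordinary batches hold at least $n/2$ servers. With (3), this proves the first bound.

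When some server is free, every batch has degree at least $\rho_0$. By Proposition 5(b), such times contribute at most $\tau(1/\rho_0)EJ_o+\mathcal L_x$ to $E\int N$. The remaining times contribute at most $10nW/\rho_0$ to the second quantity. ∎

In particular, our system is nonempty for a finite expected time.

**Lemma 10.** $E\int(N-3n)^+\le B$.

*Proof.* The following coupling is used only in this proof. Give each server $i$ an independent unit Poisson process on $[0,\infty)^2$. In the offline system, a point $(s,u)$ finishes the job at server $i$ at time $s$ if $u$ is below its hazard rate.

Our system applies the same rule using the clock
$$\theta_i(t)=t-(\text{time server }i\text{ has spent recovering since }N\text{ was last at most }n).$$
While a job runs, this clock advances at unit speed, apart from forward jumps determined by our system's past. So both systems have the correct distribution.

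Fix $t$ with $N(t)>3n$. Let $t_0$ be the last time up to $t$ at which an arrival raised $N$ from $n$ to $n+1$. From that arrival until $t$, some batch has no job. Hence no server is free, all arrivals are ordinary, and each job started remains the only job of its batch. Each server therefore has at most one removal and one recovery period in $[t_0,t]$. So its clock covers $[t_0,t-c]$ without jumps.

Let $s<s'$ be consecutive finishing times of offline server $i$ in $[t_0,t-c]$. The offline job finishing at $s'$ has age at most $s'-s$. Suppose none of our jobs at server $i$ ends at a clock time in $(s,s')$. Then our job has age at least $s'-s$ at clock time $s'$. Since $h$ is nondecreasing, it ends then.

Thus each such interval $(s,s']$ contains the end of one of our jobs, and at most one of these ends is a removal. Summing over servers, our departures in $[t_0,t]$ number at least the offline departures in $[t_0,t-c]$ minus $2n$. Therefore
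$$N(t)\le3n+N_*(t-c)+\#\{\text{ordinary arrivals in }(t-c,t]\}.$$
This also holds if $t-c<t_0$. Integrate over $t$ and take expectations. ∎

### Epochs

We now drive both systems by a single unit Poisson process on $[0,\infty)^2$. Each system lays its rates $x_i$ end to end, on $[0,\lambda)$ and on $[0,\lambda_*)$ respectively. A point $(t,u)$ finishes the job whose interval contains $u$. In the joint history, each job still finishes with intensity equal to its hazard rate.

The difference $D=N-N_*$ starts at $0$ and is unchanged by arrivals. It increases by one at rate $(\lambda_*-\lambda)^+$ and decreases by one at rate $(\lambda-\lambda_*)^+$. For every $d$,
$$(\lambda_*-\lambda)^+\le\Delta_*^++\Delta^-.\tag{4}$$

Suppose $\rho_0>1$ and $\sigma(\varepsilon/\rho_0)=0$. Then $c=0$, $h$ is constant and $\rho_0=n$. In this case $\lambda\ge\lambda_*$ whenever $N\ge1$, so $N\le N_*$ and $\mathcal L\le B$. We exclude this case from now on. By Proposition 6(c), every value of $\sigma$ used below is then positive.

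Put $M_0=2\lceil4n/\rho_0\rceil\le10n/\rho_0$ and $M_l=2^lM_0$. Let $\bar l$ be the first $l\ge0$ with $M_l\ge8n$. Divide time into *epochs*, beginning with one of level $-1$.

- An epoch of level $-1$ ends when $D$ reaches $M_0$, and is followed by one of level $0$.
- An epoch of level $l$, with $0\le l<\bar l$, starts with $D=M_l$. It ends *upward* at $D=2M_l$ or *downward* at $D=M_l/2$. The next level is $l+1$ or $l-1$ accordingly.
- An epoch of level $\bar l$ can end only downward, at $D=M_{\bar l}/2$.

For $0\le l<\bar l$, let $\rho(l)$ be the smallest rung with $M_l\,\rho(l)\ge8n$. Then $\rho(l)>1$. Each rung is at most half the previous one. Hence $\rho(0)=\rho_0$, and $\rho(l+1)$ is either $\rho(l)$ or the rung after it. Define $\Phi_l=M_l/\sigma(\varepsilon/\rho(l))$. Proposition 6(c) gives
$$\Phi_{l+1}\le36\,\Phi_l\qquad(0\le l<\bar l-1).\tag{5}$$

**Lemma 11.** *Let $I$ be an epoch of level $l$, with $0\le l<\bar l$. Condition on the history at its start, and put $z=E\int_IZ$. Then*
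$$\Phi_l\Pr(I\text{ ends upward})\le4z+8\varepsilon\Phi_l,\qquad M_l\,E|I|\lesssim z+\Phi_l .$$

*Proof.* Write $M=M_l$ and $\rho=\rho(l)$, and let $\rho'$ be the next rung. Evaluate $b,\beta,w,\sigma$ and $\Delta^\pm$ at $d=\varepsilon/\rho$. Then
$$M\rho\ge8n>M\rho',\qquad c\le b,\qquad w\le2d,\qquad 2nw\le\varepsilon M/2 .$$
During $I$ we have $N>M/2>n/\rho$, so some batch has degree less than $\rho$. Consequently no server is free, no express batch is admitted, and every job started goes to a batch of degree less than $\rho$. Put
$$U=E\int_I(\Delta_*^++\Delta^-),\qquad V=E\int_I(\Delta_*^-+\Delta^+),\qquad G=\frac{nw}b\,E|I| .$$
These quantities are finite. The expected change of $D$ over $I$ is $U-V$, so
$$V\le U+M/2.\tag{6}$$

*Step 1: our deficit.* A job, together with any recovery after it, contributes at most $w$ to $\int\Delta^-$. At most $n$ contributing jobs started before $I$, and at most $n$ are running at its end. Every other contributing job belongs to a batch of degree at most $\rho$ that departs in the epoch.

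The expected number of departures is at most $n\beta E|I|+E\int_I\Delta^+$. Since $\rho\beta=\varepsilon/b$ and $\rho w\le2\varepsilon$, we obtain
$$E\int_I\Delta^-\le\frac{\varepsilon M}2+\varepsilon G+2\varepsilon E\int_I\Delta^+.\tag{7}$$

*Step 2: the offline deficit.* Put $\eta=w/(3b)$ and $w_0=w-\beta c\le\beta b$. A free server has deficit rate $\beta\ge\eta$. Divide the remaining time of each offline server into periods, each consisting of one job and any recovery after it.

Consider a period contained in $I$, and let $a$ be the smaller of $b$ and the job's final age. Since $h$ is nondecreasing, the deficit accumulated while the job runs is at least $w_0a/b$. Add $\beta c$, which is the deficit of the recovery if the job is removed and a fictitious charge if it finishes. Since $a,c\le b$,
$$\frac{w_0a}b+\beta c\ \ge\ \frac{(w_0+\beta c)(a+c)}{3b}=\eta\,(a+c).$$
The length of the period, excluding time at ages above $b$, is at most $a+c$.

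Each server has at most two periods that are only partly in $I$. Each of these has at most $2b$ of such time. By Lemma 8,
$$E\int_I\Delta_*^-\ \ge\ \eta\Big(nE|I|-\frac zd-4nb\Big)-\beta c\,\big(n\beta E|I|+\sigma z\big),$$
where the last term bounds the fictitious charges. Now $\eta/d\le\sigma/3$, $4nb\eta\le2nw$, $\beta c\le d\le1/6$ and $\beta^2c\le dw/b$. Therefore
$$E\int_I\Delta_*^-\ge\frac G6-\frac{\sigma z}2-\frac{\varepsilon M}2.\tag{8}$$

*Step 3: the first claim.* Lemma 8, (7) and (8) give $U\le2\sigma z+\varepsilon M+6\varepsilon V$. With (6), this yields
$$U\le4\sigma z+8\varepsilon M,\qquad V\le4\sigma z+M.\tag{9}$$
An upward ending needs at least $M$ upward jumps of $D$. By (4), the expected number of upward jumps is at most $U$. Dividing by $\sigma$ proves the first claim.

By (9), the second claim follows once we show
$$\sigma M\,E|I|\lesssim V+\sigma z+M.\tag{10}$$
We do this for each case of Definition 2.

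*Step 4: case 1.* Here $\rho\le3\rho'<24n/M$. Hence $G=\sigma nd\,E|I|\ge\varepsilon\sigma M\,E|I|/24$, and (8) gives (10).

*Step 5: the core.* For the other two cases, call a batch of our system *thin* if its degree is at most $\rho'$. At most one batch has degree strictly between $\rho'$ and $\rho$. So at most $1+n/\rho\le M/4$ batches are not thin, and more than $M/4$ are thin throughout $I$.

Put $m=\lfloor M/8\rfloor$, so that $m\ge M/16$ and $m\rho'<n$. The *core* consists of the $m$ oldest thin batches. A *promotion* is the start of a job of a batch whose degree is already at least $\rho'$.

Just before a promotion, every thin batch has degree exactly $\rho'$. If a thin batch is promoted, it is the youngest one, which is outside the core. Thus, during $I$, a core batch stays in the core until it departs.

*Step 6: case 2.* Put $\xi=\beta(v)-\beta=\sigma v$, $\hat b=b(v)\ge c$ and $\mu=m\rho'$. Note that $\hat b\xi\le\hat b\beta(v)=v$.

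At the start of $I$, place $\mu$ tokens on distinct servers. Just before each promotion, the core runs on exactly $\mu$ servers. At that moment, move every token that is elsewhere onto one of these servers that has no token. Tokens do not move otherwise.

Cut the time of each token into pieces whenever it moves or the job under it ends. Within a piece, the token's server recovers for time at most $c$ and otherwise runs a single job. Once that job is older than $\hat b$, its excess is at least $\xi$. Therefore
$$\int_I\Delta^+\ge\xi\big(\mu|I|-2\hat b\cdot\#\text{pieces}\big).\tag{11}$$

Let $Q$ count the jobs of thin batches that end under a token. A job started under a token is never a promotion, and a batch carrying a token is never promoted. So any other job that ends under a token has carried it since the start of $I$. In total, at most $\mu+Q$ jobs end under tokens.

A token on a core job does not move until that job ends. So there are at most $2\mu+Q$ moves, and at most $4\mu+2Q$ pieces.

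A thin batch carries at most $\rho'$ tokens. It departs at a rate of at most $\rho'\beta(v)$ plus the excess of its own jobs. Hence
$$EQ\le\mu\rho'\beta(v)\,E|I|+\rho'E\int_I\Delta^+ .$$
Substitute this into (11) and use $\rho'v\le1/8$, from Proposition 6(b). We get
$$\frac32\,E\int_I\Delta^+\ge\frac12\,\xi\mu\,E|I|-m .$$
The same proposition gives $\xi\mu=\sigma m\rho'v\ge\varepsilon\sigma m/3$. This proves (10).

*Step 7: case 3.* Here $\rho'=1$ and $\sigma=\sigma_3\le1/EX$. Let $m(t)$ be the number of core batches in service. If $m(t)<m$, the next server to become free goes to the oldest waiting batch, which is in the core. A departing core batch frees its server at once. So $m(t)$ is nondecreasing during $I$.

Suppose its initial value $m_0$ is less than $m$. Ordinary batches enter service in order of arrival, so every thin batch then in service is in the core. Choose $m-m_0$ servers that are not running core jobs. Each becomes free within expected time $EX+c$, and it then increases $m(t)$ unless $m(t)=m$ already. Hence
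$$E\int_I(m-m(t))\,dt\le2m\,EX.\tag{12}$$

Define
$$\varphi(a)=e^{H(a)}\int_a^\infty(h_1(x)-\sigma_3)\Pr(X>x)\,dx .$$
Since $\varphi(0)=0$ and $h_1$ is nondecreasing, we have $\varphi\ge0$. Since $h_1\le h$, we have $\varphi\le1$. Also $\varphi'=h\varphi-(h_1-\sigma_3)$ almost everywhere. So for a job of age $A(t)$ that is alone in its batch, the process
$$\varphi(A(t))\,\mathbf 1\{\text{running at }t\}+\int^t\big(h_1(A(s))-\sigma_3\big)\mathbf 1\{\text{running at }s\}\,ds$$
is a martingale.

Apply this to each core job, from the time it first runs in the core until the end of $I$. At most $m$ of these jobs are still running at the end. Since $(h-\beta)^+\ge h_1$, we obtain from (12) that
$$E\int_I\Delta^+\ge\sigma_3\,E\int_Im(t)\,dt-m\ge\sigma m\,E|I|-3m .$$
This proves (10) in the last case. ∎

**Proposition 12.** *There is an absolute constant $C_1$, independent of $K\ge12$, such that both algorithms satisfy*
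$$\mathcal L\le C_1\,(\mathrm{OPT}+c\,EJ_o+\mathcal L_x).$$

*Proof.* It suffices to show that $\mathcal L\lesssim B$, because the offline policy is arbitrary.

In epochs of level $-1$, we have $N\le N_*+\min\{N,M_0\}$. In epochs of level $\bar l$, we have $N>4n$, and so $N\le4(N-3n)$. By Lemmas 9 and 10, these two levels contribute $\lesssim B$ to $E\int N$. If $\bar l=0$, we are done.

Otherwise, for $0\le l<\bar l$, let $\nu_l$ be the expected number of epochs of level $l$, and let $u_l$ be the expected number of them that end upward. Let $u_{-1}$ be the expected number of completed epochs of level $-1$. These numbers are finite because $D$ jumps at most $2J$ times. Put
$$\Sigma=\sum_{0\le l<\bar l}\Phi_l\nu_l .$$
At level $l$ we have $N\le N_*+2M_l$. By Lemmas 8 and 11, the intermediate levels contribute $\lesssim\mathcal L_*+\Sigma$ to $E\int N$.

The sequence of levels starts and ends at $-1$. So it steps down from $l$ as often as it steps up to $l$, and $\nu_l=u_l+u_{l-1}$. By (5) and Lemma 11,
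$$\Sigma\le\Phi_0u_{-1}+37\sum_{0\le l<\bar l}\Phi_lu_l\le\Phi_0u_{-1}+148\,E\!\int\! Z+296\,\varepsilon\,\Sigma .$$
Since $296\varepsilon<1/2$, it remains to show that $\Phi_0u_{-1}\lesssim B$.

Take $d=\varepsilon/\rho_0$. Each completed epoch of level $-1$ contains at least $M_0/2$ upward jumps from states with $D\ge M_0/2$. In those states our policy has no free server. At times with no free server, the deficit due to ordinary batches has expected integral at most $w\rho_0EJ_o$. The deficit due to express batches has expected integral at most $n\beta W$. By (4) and Lemma 8,
$$\frac{\Phi_0u_{-1}}2\le E\!\int\! Z+\frac{w\rho_0}\sigma\,EJ_o+\frac{n\beta}\sigma\,W ,$$
where the last term is needed only for Algorithm 2 with $q\ge1$.

We have $w\rho_0/\sigma\le db\rho_0\le\tau(1/\rho_0)$, so (3) bounds the middle term. If $q\ge1$, then $\tau(1/n)\le c$, and Proposition 6(a) gives $b\lesssim c$. Since $\sigma\ge\beta c/(db)$, we then have $\beta/\sigma\lesssim1/\rho_0$. Lemma 9 bounds the last term. ∎

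### The theorems

**Proof of Theorem 1 (IHR service, $c\le EX$, any load).** Apply Proposition 12 with $J_o=J$ and $\mathcal L_x=0$. ∎

**Proof of Theorem 2 (IHR service, $c\le EX$, upper bound).** The case $c=0$ follows from Theorem 1, so let $c>0$. Take $K=8C_1+24$. Write $J_o=J_1+J_2+J_3$, according to the first of (E1), (E2) and (E3) that fails.

*Failures of (E1).* By (2), an express batch of rank $i$ has expected latency at most $R\tau(i/n)\le c$. An arrival of rank $i$ that fails (E1) has $R\tau(i/n)>c$. By Lemma 7(b),
$$\mathcal L_x+cJ_1\le\sum_{\text{arrivals}}\min\{c,R\,\tau(\text{rank}/n)\}\le12R\,\mathrm{OPT}.$$

*Failures of (E2).* If (E2) fails, an express batch of the same rank that arrived $j\ge3$ windows earlier still holds a server. Its latency $T$ exceeds $(j-2)c$. Each window has at most one arrival of that rank, so this express batch accounts for at most $T/c$ failures. Hence $c\,EJ_2\le\mathcal L_x$.

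*Failures of (E3).* If (E3) fails in a window, more than $n/(2\rho_0)$ ordinary batches hold servers in that window. A batch of latency $T$ holds servers in at most $T/c+3$ windows. By (2), each window contributes at most $q\le2n/(K\rho_0)$ to $J_3$. Hence
$$c\,EJ_3\le\frac4K\,(\mathcal L+3c\,EJ_o).$$

Put $Y=c\,EJ_o+\mathcal L_x$, which is finite. The three bounds and Proposition 12 give
$$Y\le24R\,\mathrm{OPT}+\frac{4C_1}K(\mathrm{OPT}+Y)+\frac{12}KY\le\Big(24R+\frac12\Big)\mathrm{OPT}+\frac Y2 .$$
Therefore $\mathcal L\le C_1(48R+2)\,\mathrm{OPT}$, where $R=2K\Gamma$. ∎

**Proof of Theorem 3 (IHR service, $c\le EX$, lower bound).** Consider an online policy with finite competitive ratio $\gamma\ge1$. We show that $S(128\gamma)\le n$. We may assume $128\gamma\,\tau(1/n)\le c$, since otherwise the sum is empty.

Put $\alpha_i=2^i\tau(1/n)$ and $\kappa_i=\lfloor nH(\alpha_i)\rfloor$. Let $p$ be the largest index with $64\gamma\alpha_p\le c$. By Proposition 5, we have $\kappa_0=1$, $\kappa_{i+1}\ge2\kappa_i$ for $i<p$, and $\kappa_p\le n/64$.

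Put $t_0=0$ and $t_{i+1}=t_i+16\gamma\alpha_i$, so that $t_{p+1}<c$. For $0\le i\le p$, let *sequence $i$* consist of a burst of $\kappa_j$ arrivals at time $t_j$ for each $j\le i$.

Sequence $i$ has at most $2\kappa_i$ batches. An offline policy can reserve $\lfloor n/(2\kappa_i)\rfloor\ge n/(4\kappa_i)$ servers for each of them. On this sequence, therefore,
$$\mathrm{OPT}\le2\kappa_i\,\tau(4\kappa_i/n)\le8\kappa_i\alpha_i .$$
The online policy has cost at most $8\gamma\kappa_i\alpha_i$ on it. By Markov's inequality, the expected number of batches of the last burst that depart before $t_{i+1}$ is at least $\kappa_i/2$.

Each such batch has a job that starts in $[t_i,t_{i+1})$ and has service time less than $16\gamma\alpha_i$. So the expected number of jobs started in this interval is at least
$$\frac{\kappa_i}{2H(16\gamma\alpha_i)} .$$
An online policy cannot distinguish sequences $i$ and $p$ before time $t_{i+1}$. Hence all these bounds hold on sequence $p$.

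On sequence $p$, each server starts at most one job in $[0,c)$ that is later removed. At most $2\kappa_p\le n$ jobs ever finish. So at most $2n$ jobs start in $[0,c)$, and
$$\sum_{i=0}^p\frac{\kappa_i}{H(16\gamma\alpha_i)}\le4n .$$

Finally, take any index $j$ in the sum $S(128\gamma)$, and choose $i\ge0$ with $\alpha_i/2<\tau(j/n)\le\alpha_i$. Then $i\le p$ and $j\le\kappa_i$. Also
$$H(128\gamma\,\tau(j/n))\ge H(64\gamma\alpha_i)\ge4H(16\gamma\alpha_i).$$
Grouping the terms by $i$ gives $S(128\gamma)\le n$. Hence $\Gamma\le128\gamma$. ∎
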